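# Multistage risk-averse games in energy markets: when a long horizon replaces risk trading

Claude

*Autonomous unpublished manuscript*

**Abstract** An energy market can be modeled as a game whose agents minimize costs under a shared clearing constraint, or as a complementarity problem whose agents maximize profits. Luna, Sagastizábal and Solodov showed that risk aversion destroys the equivalence of these models in two stages. We determine the limit of the $T$-stage game as $T$ grows. The market is convex, with investments, storage of bounded value, and finitely valued i.i.d. noise. Each agent has its own nested coherent risk measure, no smaller than the expectation. The cost per stage converges to a value given by a concave envelope. This yields a necessary and sufficient condition for the game, which has no financial instruments, to attain up to $o(T)$ the cost of the profit-maximization model with complete risk trading. The condition holds in every market if and only if the player representing consumers is risk neutral, whatever the risk aversion of the producers. For fixed investments, no storage and polyhedral risk measures, we give an explicit plan within $O(\sqrt T)$ of the equilibrium cost. When the condition holds and such a market is smooth and nondegenerate, the gap between the models is logarithmic in $T$, and we find its exact constant.

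## 1 Introduction

Producers of electricity and gas face uncertain demand, fuel prices and inflows over many periods, and few of these risks can be traded. An equilibrium model for such a market must specify what the agents are averse to and which instruments they can use. Both choices affect investment, dispatch and prices.

In the complementarity model of [8], agents apply a risk measure to their profit. Without risk trading this model may have several equilibria [1], [10]. With a complete set of securities it reduces to the problem of a risk-averse planner, both in two stages [20] and on scenario trees [19], [9]. Dynamic risk sharing by monetary transfers is also studied in [12], [22].

Luna, Sagastizábal and Solodov [16] considered a game with a shared clearing constraint, in which producers minimize costs and an extra player represents the consumers; see also [17]. They proved that it is equivalent to profit maximization when all the agents are risk neutral. Under risk aversion the equivalence is lost, because in the game each producer is paid in mean and bears its own cost risk. They proposed the multistage setting for further study.

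In this work we show that a long horizon can restore an equivalence, and we determine exactly when it does. The counterpart of the game turns out to be the model with *complete* risk trading. An agent that meets high costs today can be compensated by a small change in its dispatch over many later stages, so that energy takes the place of money in sharing risk.

Our market is convex, with investments, storage of bounded value, finitely valued i.i.d. noise, and nested coherent risk measures dominating the expectation. The results are as follows.

- The operating cost per stage of the game converges to the concave envelope, at equal weights, of the cost of complete markets in which the agents' costs are reweighted (Theorem 5). The two models agree up to $o(T)$ exactly when taking the envelope changes nothing at some efficient investment (Corollary 6).
- They agree in every market if and only if the consumer representative is risk neutral (Theorem 7). Thus, in the long run, the hypothesis of [16, Corollary 8] that all the players are risk neutral is needed for one player only. On the other hand, agreement can fail when all the players have the same risk measure (Example 8).
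- For fixed investments, no storage and polyhedral risk measures, an explicit plan attains the limit with total error $O(\sqrt T)$, and this order is sharp. When the models agree and smoothness and nondegeneracy conditions hold, their gap is $(\sigma^2/2+o(1))\log T$, where $\sigma^2$ is the value of a quadratic program (Theorem 12).

Our tools come from repeated games. Let Nature secretly draw one player and generate the noise from a law in that player's risk set, while an operator who sees only the noise pays that player's cost. This is a zero-sum game with incomplete information on one side. Once this is noticed, the limit formula for polyhedral data without storage is an instance of the cav $u$ theorem of Aumann and Maschler with signals [3], [13], [18]. We adapt their martingale argument to cover storage, investments and general risk sets. The explicit plan adapts Blackwell's approachability strategy [5].

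Errors of order $\sqrt T$ and $\log T$ are known for repeated games [23]. Related rates occur in online allocation [15], [7] and in mechanism design without money [4], [6], where the obstacle is private information. Evolving Pareto weights appear in [2], and patience as a substitute for missing markets in [14], where agents can borrow and lend. To our knowledge, neither the long-run relation between the two market models nor the constant $\sigma^2$ has been obtained before.

We use the following notation. Superscripts refer to players and subscripts to stages. The vector of ones is $\mathbf 1$, and $\Delta(A)$ is the set of probability laws on a finite set $A$. The norm $\|\cdot\|$ is Euclidean, while distances to sets are taken in $\|\cdot\|_1$. Products and quotients of functions are pointwise. We use the minimax theorem and Hoffman's bound [11]: the distance to the solution set of a consistent linear system is at most a constant, depending only on the matrix, times the violation of the system.

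## 2 A Multistage Market

### 2.1 Producers, Consumers, and Market Clearing

There are $N\ge1$ producers and a player $0$ representing the consumers; we set $n:=N+1$. The noises $\omega_1,\dots,\omega_T$ are independent, with a common law $P>0$ on a finite set $\Omega$. The product law is also denoted by $P$. A *node* of stage $t$ is a history $(\omega_1,\dots,\omega_t)$. Decisions and prices of stage $t$ are functions of the node.

At stage 0, producer $i$ chooses an investment $z^i\in Z^i$, at a cost $I^i(z^i)$ per stage. We write $Z:=\prod_iZ^i$ and $I(z):=\sum_iI^i(z^i)$. At stage $t$ the producer chooses an operation $q_t^i$ and a storage level $s_t^i\in\mathcal S^i$, with $s_0^i$ given, such that
$$(z^i,s^i_{t-1},q^i_t,s^i_t)\in X^i(\omega_t).\tag{1}$$
It delivers $S^iq^i_t$ at a cost $c^i(q^i_t,\omega_t)$. The sets $Z^i$, $\mathcal S^i$, $X^i(\omega)$ are compact and convex. The functions $I^i$ and $c^i(\cdot,\omega)$ are finite and convex, with $c^i\ge0$ and $c^i(0,\omega)=0$. The market is *without storage* if each $\mathcal S^i$ is a point.

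Given a demand vector $D(\omega)>0$, the market clears when
$$\sum_{i=1}^NS^iq^i_t+q^0_t=D(\omega_t),\qquad q^0_t\ge0 .\tag{2}$$
As in [16], player 0 chooses the deficit $q_t^0$ and has the cost $c^0(q^0,\omega):=\langle PC(\omega),q^0-D(\omega)\rangle$, where $PC$ is the price cap.

A *plan* for $(z,s_0)$ is a family of decisions satisfying (1) and (2) at all the nodes. Its vector of stage costs is $c_t\in\mathbb R^n$, and $C:=\sum_tc_t$. We fix a bound $B$ for the producers' stage costs under (1) and for $|c^0|$ under (1)–(2). The following assumptions hold throughout.

**(A1)** For every $z^i$, $s^i_{t-1}$ and $\omega_t$, the constraint (1) can be met with $q^i_t=0$.

**(A2)** There is a constant $h$ such that, for all $T,z,z',s,s'$, every $T$-stage plan for $(z,s)$ has a counterpart for $(z',s')$ in which each $C^i$ increases, along every path, by at most $h(1+T\|z-z'\|)$.

Assumption (A2) is what we mean by storage of bounded value. It holds for capacity-limited thermal and hydro plants with nondecreasing costs and separate bounded reservoirs that may spill. One follows the given releases as far as capacity and water permit, and covers the rest by deficit. The water that a plant lacks over the whole horizon is at most the size of its reservoir.

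### 2.2 Hedging Risk over Several Stages

Player $i$ has a one-stage coherent risk measure
$$\rho^i(Y):=\max_{x\in\mathcal M^i}\langle x,Y\rangle,\qquad Y\in\mathbb R^\Omega,$$
whose risk set $\mathcal M^i\subset\Delta(\Omega)$ is closed, convex and contains $P$. The player is risk neutral if $\mathcal M^i=\{P\}$. The combinations of mean and Average Value-at-Risk used in [16] correspond to
$$\mathcal M^i=\{x\in\Delta(\Omega):(1-\kappa_i)P\le x\le(1-\kappa_i+\kappa_i/\varepsilon_i)P\},\tag{3}$$
with $\kappa_i\in[0,1]$ and $\varepsilon_i\in(0,1)$.

The nested risk $R_T^i$ applies $\rho^i$ successively in $\omega_T,\dots,\omega_1$; see [21, Chapter 6]. By backward induction,
$$R^i_T(Y)=\max_{Q\in\mathcal M^i_T}\mathbb E_Q Y .$$
Here $\mathcal M^i_T$ consists of the laws on $\Omega^T$ for which, at each node, the vector of probabilities of its successors lies in the cone generated by $\mathcal M^i$. This set is compact and convex.

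For a nonempty group $J$ of players we put $\mathcal M^J:=\bigcap_{i\in J}\mathcal M^i$, and define $\rho^J$, $R^J_T$ and $\mathcal M_T^J=\bigcap_{i\in J}\mathcal M^i_T$ accordingly. The group of all the players is indicated by a star, as in $\mathcal M^*$.

## 3 Two Models of Equilibrium

### 3.1 The Risk-Averse Game

The next definition extends [16, Definition 5] to $T$ stages.

**Definition 1 (Variational Equilibrium).** An investment $z$, a plan for $(z,s_0)$, and prices $\pi_t$ form a *variational equilibrium* (VE) if the decisions of each producer minimize
$$T I^i(z^i)+R^i_T(C^i)-\mathbb E_P\sum_t\langle\pi_t,S^iq^i_t\rangle\tag{4}$$
subject to (1), and the deficits minimize $R^0_T(C^0)-\mathbb E_P\sum_t\langle\pi_t,q^0_t\rangle$ subject to $q_t^0\ge0$.

Let
$$V_T(z):=\min_{\text{plans}}\sum_{i=0}^NR^i_T(C^i),\qquad v_T:=\min_{z\in Z}\{TI(z)+V_T(z)\}.\tag{5}$$

**Proposition 2 (Existence and Supporting Laws).** *A VE exists, and the investment and plan of every VE solve (5). For every VE there are laws $Q^i\in\mathcal M^i_T$ such that $R_T^i(C^i)=\mathbb E_{Q^i}C^i$ and each player's decisions stay optimal when $R^i_T$ is replaced by $\mathbb E_{Q^i}$. For these laws and the equilibrium investment,*
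$$V_T(z)=\min_{\text{plans}}\sum_i\mathbb E_{Q^i}C^i.\tag{6}$$

*Proof.* Problem (5) is convex and has a compact feasible set. By (A1) and $D>0$, it remains feasible under small perturbations of the equations in (2). These equations therefore have Lagrange multipliers, and dividing them by the node probabilities gives the prices of a VE.

Conversely, the payments to all the players add up to the same amount for every plan. Summing the players' optimality inequalities shows that a VE solves (5). The minimax theorem, applied to each player's problem, gives $Q^i$. Summing again gives (6). □

For any laws $Q^i\in\mathcal M^i_T$, let $\bar Q:=\frac1n\sum_iQ^i$, with expectation $\bar{\mathbb E}$. At a node of stage $t$ with positive $\bar Q$-probability, define the *weights*
$$\lambda^i_t:=Q^i(\text{node})/\bar Q(\text{node}).$$
They form a $\bar Q$-martingale starting at $\mathbf 1$, with values in $\Lambda:=\{\lambda\ge0:\sum_i\lambda^i=n\}$, and
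$$\sum_i\mathbb E_{Q^i}C^i=\bar{\mathbb E}\sum_t\langle\lambda_t,c_t\rangle.\tag{7}$$
By (6), a VE dispatches the market as if the cost of player $i$ were multiplied by $\lambda^i_t$.

We shall often use the following relation. At a node with weights $\lambda$, let $x^i\in\mathcal M^i_L$ be the conditional law under $Q^i$ of the next $L$ noises, chosen arbitrarily if $\lambda^i=0$. Their conditional law under $\bar Q$ is $\bar x:=\frac1n\sum_i\lambda^ix^i$. The weights $\lambda_+$ after these $L$ stages satisfy $\lambda^i_+\bar x=\lambda^ix^i$. Hence
$$\sum_i\lambda^i\operatorname{dist}(\bar x,\mathcal M^i_L)\le\sum_i\lambda^i\|x^i-\bar x\|_1=\mathbb E_{\bar x}\|\lambda_+-\lambda\|_1.\tag{8}$$

### 3.2 Profit Maximization with Complete Risk Trading

For $\lambda\ge0$ with nonempty support $J(\lambda)$, let
$$U_T(z,s,\lambda):=\min\{R_T^{J(\lambda)}(\langle\lambda,C\rangle):\text{plans for }(z,s)\}.$$
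The *complete-market model* is
$$v^c_T:=\min_{z\in Z}\{TI(z)+U_T(z,s_0,\mathbf 1)\}.\tag{9}$$
This is the planning problem that describes agents who hedge their profit and trade a full set of contingent claims [20], [19], [9]. We use that fact only for interpretation. If $\mathcal M^*=\{P\}$, the optimality conditions of (9) are the risk-neutral complementarity model.

The inclusion of the risk sets gives
$$R_T^{J(\lambda)}(\langle\lambda,C\rangle)\le\sum_i\lambda^iR^i_T(C^i),\tag{10}$$
and in particular $v^c_T\le v_T$.

**Lemma 3 (Long-Run Cost of Complete Markets).** *There is a function $u$ such that*
$$|U_T(z,s,\lambda)-Tu(z,\lambda)|\le h\|\lambda\|_1\quad\text{for all }T,z,s,\lambda.$$
*It is positively homogeneous and upper semicontinuous in $\lambda$, and Lipschitz in $z$ with constant $h\|\lambda\|_1$.*

*Proof.* Let $a_T$ and $b_T$ be the supremum and the infimum of $U_T$ over $s$. Concatenating plans gives $a_{T+T'}\le a_T+a_{T'}$. Splitting a plan at stage $T$ gives $b_{T+T'}\ge b_T+b_{T'}$. By (A2), $a_T-b_T\le h\|\lambda\|_1$. Fekete's lemma shows that $a_T/T$ and $b_T/T$ have a common limit $u$, with $b_T\le Tu\le a_T$.

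Homogeneity is clear, and the Lipschitz property follows from (A2). All weights near $\lambda$ have supports containing $J(\lambda)$, and hence smaller risk sets. So $U_T$ is upper semicontinuous in $\lambda$, and so is the locally uniform limit $u$ of $U_T/T$. □

Without storage, let $\varphi(\lambda,\omega)$ be the minimum of $\sum_i\lambda^ic^i(q^i,\omega)$ under the constraints of one stage, for the given $z$. This function is concave, homogeneous and Lipschitz in $\lambda$. Minimizing at each node shows that
$$U_T=Tu,\qquad u(z,\lambda)=\rho^{J(\lambda)}(\varphi(\lambda,\cdot)).\tag{11}$$
Being a maximum of concave functions, $u(z,\cdot)$ need not be concave.

## 4 Relation between the Models over a Long Horizon

### 4.1 The Limit of the Game

Define
$$W(z):=\{w\in\mathbb R^n:\langle\lambda,w\rangle\ge u(z,\lambda)\ \text{ for all }\lambda\in\Lambda\},\qquad\hat u(z):=\min_{w\in W(z)}\langle\mathbf 1,w\rangle.\tag{12}$$
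The set $W(z)$ is nonempty, closed and bounded below, so the minimum is attained. The number $\hat u(z)$ is the value at $\mathbf 1$ of the concave envelope of $u(z,\cdot)$. By Lemma 3, it is Lipschitz in $z$.

For a minimizer $w$, the *contact set* is
$$\mathcal K:=\{\lambda\in\Lambda:\langle\lambda,w\rangle=u(z,\lambda)\}.$$
It is closed by upper semicontinuity. It is nonempty, since otherwise $w$ could be decreased.

The main estimate rests on a simple observation. The players' laws cannot differ appreciably at many stages, because each difference moves the bounded martingale $\lambda_t$.

**Proposition 4 (Response to Given Laws).** *Let $z\in Z$ and $w\in W(z)$, and let $G$ be a Lipschitz function with $G(\lambda)\le\langle\lambda,w\rangle-u(z,\lambda)$ on $\Lambda$. Then, uniformly over the laws $Q^i\in\mathcal M^i_T$,*
$$\min_{\text{plans}}\sum_i\mathbb E_{Q^i}C^i\le T\langle\mathbf 1,w\rangle-\sum_{t=1}^T\bar{\mathbb E}\,G(\lambda_t)+o(T).$$

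*Proof.* Fix $L$. For $\lambda\in\Lambda$ and $x\in\Delta(\Omega^L)$, let $\psi(\lambda,x)$ be the minimum of $\mathbb E_x\langle\lambda,C\rangle$ over the $L$-stage plans for $(z,s_0)$. This function is continuous.

Where the penalty $\sum_i\lambda^i\operatorname{dist}(x,\mathcal M^i_L)$ vanishes, we have $x\in\mathcal M_L^{J(\lambda)}$. Lemma 3 then gives
$$\psi(\lambda,x)\le U_L(z,s_0,\lambda)\le L(\langle\lambda,w\rangle-G(\lambda))+nh .$$
On the compact set where $\psi$ exceeds the right-hand side by at least 1, the penalty is bounded away from zero. Hence, for some constant $K$ and all $\lambda,x$,
$$\psi(\lambda,x)\le L(\langle\lambda,w\rangle-G(\lambda))+nh+1+K\sum_i\lambda^i\operatorname{dist}(x,\mathcal M^i_L).\tag{13}$$

Divide the horizon into blocks of $L$ stages. At the node where a block starts, use the notation of (8). Take a plan attaining $\psi(\lambda,\bar x)$, and follow its counterpart from (A2) for the current storage. After nodes of zero $\bar Q$-probability, and in a final incomplete block, let the producers be idle.

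By (8) and (13), the cost vector $\tilde C$ of a complete block satisfies
$$\begin{aligned}\sum_i\lambda^i\mathbb E_{x^i}\tilde C^i&\le nh+\psi(\lambda,\bar x)+LB\sum_i\lambda^i\|x^i-\bar x\|_1\\&\le L(\langle\lambda,w\rangle-G(\lambda))+2nh+1+(K+LB)\,\mathbb E_{\bar x}\|\lambda_+-\lambda\|_1 .\end{aligned}$$
The $\bar Q$-expectation of the left-hand side is $\sum_i\mathbb E_{Q^i}\tilde C^i$, and $\bar{\mathbb E}\lambda=\mathbf 1$. For $t$ in the block, Jensen's inequality gives $\bar{\mathbb E}\|\lambda_t-\lambda\|_1\le\bar{\mathbb E}\|\lambda_+-\lambda\|_1$. After enlarging the coefficient $K+LB$, we may therefore replace $L\,\bar{\mathbb E}G(\lambda)$ by the sum of $\bar{\mathbb E}G(\lambda_t)$ over the block.

Martingale increments are orthogonal, so the sum of $\bar{\mathbb E}\|\lambda_+-\lambda\|^2$ over the blocks is at most $n^2$. By the Cauchy–Schwarz inequality, the sum of $\bar{\mathbb E}\|\lambda_+-\lambda\|_1$ is $O(\sqrt T)$. The total error is thus at most $(2nh+1)T/L+K_L\sqrt T$, with $K_L$ independent of $T$ and of the laws. Since $L$ is arbitrary, the result follows. □

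**Theorem 5 (Long-Run Limit of the Game).** *For the market of Section 2, the following holds.*

1. *$V_T(z)/T\to\hat u(z)$, uniformly in $z$. Consequently $v_T/T\to\min_Z(I+\hat u)$, and every cluster point of equilibrium investments $z_T$ minimizes $I+\hat u$.*
2. *Suppose $z_T\to\bar z$ along a subsequence, and let $\mathcal K$ be the contact set of any minimizer in (12) at $\bar z$. Along that subsequence, the weights of the supporting laws satisfy*
$$\frac1T\sum_{t=1}^T\bar{\mathbb E}\operatorname{dist}(\lambda_t,\mathcal K)\to0.$$

*Proof.* For any plan, (10) and Lemma 3 show that the vector with components $(R^i_T(C^i)+h)/T$ belongs to $W(z)$. Therefore
$$V_T(z)\ge T\hat u(z)-nh.\tag{14}$$
By the minimax theorem,
$$V_T(z)=\max_{Q^i\in\mathcal M^i_T}\ \min_{\text{plans}}\sum_i\mathbb E_{Q^i}C^i.\tag{15}$$
Proposition 4, with $G=0$ and an optimal $w$, gives $V_T(z)\le T\hat u(z)+o(T)$. By (A2), $|V_T(z)-V_T(z')|\le nh(1+T\|z-z'\|)$, so the convergence is uniform on the compact set $Z$. This proves item 1.

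For item 2, fix $\delta>0$. The function $\langle\cdot,w\rangle-u(\bar z,\cdot)$ is nonnegative, lower semicontinuous, and positive outside $\mathcal K$. It therefore dominates $G:=\theta[\operatorname{dist}(\cdot,\mathcal K)-\delta]^+$ for some $\theta>0$. Use (14) and (6) at $z_T$, pass to $\bar z$ by (A2), and apply Proposition 4. This gives
$$T\hat u(z_T)-nh\le V_T(z_T)\le T\hat u(\bar z)-\sum_t\bar{\mathbb E}G(\lambda_t)+o(T).$$
Thus $\sum_t\bar{\mathbb E}G(\lambda_t)=o(T)$, and $\delta$ is arbitrary. □

### 4.2 When Equivalence Is Restored

We call the two models *asymptotically equivalent* if $v_T-v^c_T=o(T)$.

**Corollary 6 (Criterion for Equivalence).** *The models are asymptotically equivalent if and only if $\hat u(z)=u(z,\mathbf 1)$ for some minimizer $z$ of $I+u(\cdot,\mathbf 1)$. In that case the investment and plan of every VE solve (9) up to $o(T)$, and every cluster point of equilibrium investments minimizes $I+u(\cdot,\mathbf 1)$. Otherwise $v_T-v_T^c$ grows linearly.*

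*Proof.* The limits of $v_T/T$ and $v_T^c/T$ are the minima of $I+\hat u$ and $I+u(\cdot,\mathbf 1)$. Since $\hat u\ge u(\cdot,\mathbf 1)$, they coincide exactly under the stated condition. Every minimizer of the first function then minimizes the second. The assertion on plans follows from (10). □

The consumer representative has a special position, because the deficit can relieve all the producers at once.

**Theorem 7 (Role of the Consumer Representative).** *Fix $\Omega$, $P$, $N$ and the risk measures.*

1. *If $\mathcal M^0\subset\mathcal M^i$ for all $i$, then $u$ and $\hat u$ do not depend on the producers' risk measures. If in addition there is no storage, the demand is scalar and is the only random datum, and $\mathcal M^0$ has the form (3), then the models are asymptotically equivalent.*
2. *The models are asymptotically equivalent for all market data as in Section 2.1 if and only if player 0 is risk neutral. In this case (9) is the risk-neutral model.*
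3. *Let player 0 be risk neutral, and suppose $\mathcal K=\{\mathbf 1\}$ in item 2 of Theorem 5. Along that subsequence, the decisions of each producer maximize its expected profit at the VE prices up to $o(T)$. Moreover, $0\le q^0_t\perp PC(\omega_t)-\pi_t\ge0$ at every node.*

*Proof.* If $\lambda^0=0$, the idle plan gives $U_T=0$, whichever risk measure is used. If $\lambda^0>0$ and $\mathcal M^0\subset\mathcal M^i$ for all $i$, then $\mathcal M^{J(\lambda)}=\mathcal M^0$. Under this inclusion we thus have, for all $\lambda$,
$$U_T(z,s,\lambda)=\min_{\text{plans}}R^0_T(\langle\lambda,C\rangle).\tag{16}$$

Under the additional hypotheses of item 1, eliminate $q^0$ from the problem defining $\varphi$. Demand then appears only in the constraint $\sum_iS^iq^i\le D$, so $\varphi(\lambda,\omega)$ is a nonincreasing function of $D(\omega)$. The law $x$ in (3) that puts as much mass as allowed on the lowest demands attains $\rho^0$ for every such function. Hence $u(z,\lambda)=\langle x,\varphi(\lambda,\cdot)\rangle$ is concave in $\lambda$, and Corollary 6 applies.

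If player 0 is risk neutral, (16) is a minimum of linear functions of $\lambda$. Then $u(z,\cdot)$ is concave, which proves sufficiency in item 2.

For necessity, let $\mathcal M^0\ne\{P\}$. Take a market without investment choices or storage, with $D=1$. Producer 1 has capacity 1 and unit cost $\gamma(\omega)\ge0$, and the others have no capacity. Then $\varphi(\lambda,\cdot)=\min\{0,\lambda^1\gamma-\lambda^0PC\}$. There are two cases.

- If $\mathcal M^*\ne\mathcal M^0$, separation gives $Y<0$ with $\rho^0(Y)>\rho^*(Y)$. Take $\gamma=0$ and $PC=-Y$. Every $w\in W$ has $w^0\ge\rho^0(Y)$ and $w^i\ge0$ for $i\ge1$. Hence $\hat u\ge\rho^0(Y)>\rho^*(Y)=u(\mathbf 1)$.
- If $\mathcal M^*=\mathcal M^0$, this set has at least two points, so some $\gamma\ge0$ satisfies $\rho^*(\gamma)+\rho^*(-\gamma)>0$. Take $PC=\gamma+1$, so that $u(\mathbf 1)=-1$. For small $\delta>0$, the average of $u$ at the two points $(1\mp\delta,1\pm\delta,1,\dots,1)$ is $-1+\delta(\rho^*(\gamma)+\rho^*(-\gamma))$. Again $\hat u>u(\mathbf 1)$.

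In item 3 we have $Q^0=P$. For any decisions satisfying (1), Theorem 5 gives
$$|\mathbb E_{Q^i}C^i-\mathbb E_PC^i|\le B\sum_t\bar{\mathbb E}|\lambda^i_t-\lambda^0_t|=o(T).$$
By Proposition 2, the producer minimizes (4) with $\mathbb E_{Q^i}$ in place of $R^i_T$, and the first assertion follows. The price cap relation is the optimality condition of player 0. □

### 4.3 A Market Where Equivalence Fails

**Example 8 (Identical Risk Measures).** Take two equally likely outcomes $a,b$, no storage or investment choices, $D=1$ and $PC=4$. All the players use (3) with $\kappa_i=\varepsilon_i=1/2$, that is, $1/4\le x(a)\le3/4$. Two producers of capacity 1 have unit costs $(1,3)$ in outcome $a$ and $(3,1)$ in outcome $b$. After adding the constant 4 to $c^0$,
$$\varphi(\lambda,a)=\min\{4\lambda^0,\lambda^1,3\lambda^2\},\qquad\varphi(\lambda,b)=\min\{4\lambda^0,3\lambda^1,\lambda^2\}.$$
The complete market costs $u(\mathbf 1)=1$ per stage. Moreover,
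$$\tfrac34\varphi(\lambda,a)+\tfrac14\varphi(\lambda,b)\le\tfrac34\big(\tfrac56\lambda^1+\tfrac16\cdot3\lambda^2\big)+\tfrac14\lambda^2=\tfrac58(\lambda^1+\lambda^2).$$
Equality requires $\lambda^1=3\lambda^2$, and it holds at $\lambda=(1,\frac32,\frac12)$. By symmetry, $w=(0,\frac58,\frac58)$ is optimal in (12), and $\hat u=5/4$.

Thus the game stays 25% more expensive than the complete market. Its contact set lies in $\{\lambda^1=3\lambda^2\}\cup\{\lambda^2=3\lambda^1\}$, so the weights remain distorted although the data are symmetric.

## 5 Markets without Storage

In this section there is no storage, the investment is fixed and dropped from the notation, and the risk sets are polyhedral, as in (3). By (7) and (15),
$$V_T=\max_{Q^i\in\mathcal M^i_T}\bar{\mathbb E}\sum_{t=1}^T\varphi(\lambda_t,\omega_t).\tag{17}$$

### 5.1 An Explicit Plan

We first show that the penalty in (13) can be made exact. The difficulty is that one constant must serve as some weights tend to zero, where $u$ may jump.

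**Lemma 9 (Exact Penalty).** *Let $g:\Lambda\to\mathbb R^\Omega$ be Lipschitz, with $\langle x,g(\lambda)\rangle\le0$ whenever $x\in\mathcal M^{J(\lambda)}$. Then, for some constant $K$,*
$$\langle x,g(\lambda)\rangle\le K\sum_i\lambda^i\operatorname{dist}(x,\mathcal M^i)\quad\text{for all }x\in\Delta(\Omega),\ \lambda\in\Lambda.$$

*Proof.* There are finitely many orderings of the weights, so we may relabel the players as $1,\dots,n$ and assume $\lambda^1\ge\dots\ge\lambda^n$. Let $A_0:=\Delta(\Omega)$ and $A_j:=\mathcal M^1\cap\dots\cap\mathcal M^j$. For $j<n$ and a suitable constant $K'$, we claim two facts.

(a) *If $y\in A_j$, then $\langle y,g(\lambda)\rangle\le K'\lambda^{j+1}$.* For $j=0$ this holds because $g$ is bounded and $\lambda^1\ge1$. For $j\ge1$, move the weights of players $j+1,\dots,n$ to player 1. This changes $\lambda$ by at most $2n\lambda^{j+1}$ in $\|\cdot\|_1$, and the hypothesis applies to the new weights.

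(b) *Each $x\in A_j$ can be written as $(1-\tau)x'+\tau y$, with $x'\in A_{j+1}$, $y\in A_j$, $\tau\in[0,1]$ and $\tau\le K'\operatorname{dist}(x,\mathcal M^{j+1})$.* The least possible $\tau$ is the minimum mass of $b$ subject to $x=a+b$, $a\in\operatorname{cone}A_{j+1}$, $b\in\operatorname{cone}A_j$. As the finite value of a linear program, it is Lipschitz in $x\in A_j$. It vanishes on $A_{j+1}$, and Hoffman's bound gives (b).

We now show by descending induction on $j$ that
$$\langle x,g(\lambda)\rangle\le K_j\sum_{i>j}\lambda^i\operatorname{dist}(x,\mathcal M^i)\quad\text{for }x\in A_j .$$
For $j=n$ this follows from the hypothesis. For $j<n$, facts (a) and (b) and the bound $\|x-x'\|_1\le2\tau$ give
$$\langle x,g(\lambda)\rangle\le K_{j+1}\sum_{i>j+1}\lambda^i\big(\operatorname{dist}(x,\mathcal M^i)+2\tau\big)+K'\tau\lambda^{j+1}.$$
Since $\lambda^i\le\lambda^{j+1}$ in the sum, the bound on $\tau$ completes the step. The case $j=0$ is the assertion. □

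Fix a minimizer $w$ in (12) and apply the lemma to $g(\lambda)=\varphi(\lambda,\cdot)-\langle\lambda,w\rangle$. We have
$$K\operatorname{dist}(x,\mathcal M^i)=\max_{\|y\|_\infty\le K}\{\langle x,y\rangle-\rho^i(y)\}.$$
Exchange the maximum in $x$ with the resulting minimum in $(y^i)$, and subtract $\rho^i(y^i)$ from $y^i$. For each $\lambda\in\Lambda$ we obtain $y_\lambda^i\in\mathbb R^\Omega$ such that
$$\rho^i(y^i_\lambda)\le0,\qquad\|y^i_\lambda\|_\infty\le2K,\qquad\varphi(\lambda,\cdot)-\sum_i\lambda^iy^i_\lambda\le\langle\lambda,w\rangle.\tag{18}$$

The plan keeps one account per player, starting from $b_0=0\in\mathbb R^n$. No money is paid on these accounts. At stage $t$:

1. rescale the positive part $b_{t-1}^+$ to a vector $\lambda\in\Lambda$, taking $\lambda=\mathbf 1$ if it is zero;
2. observe $\omega_t$ and choose a dispatch attaining $\varphi(\lambda,\omega_t)$;
3. set $b_t:=b_{t-1}+c_t-w-y_\lambda(\omega_t)$.

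A player that has borne more than its share receives a larger weight, and is spared in later dispatches.

**Proposition 10 (Square-Root Bound).** *This plan satisfies $R^i_T(C^i)\le Tw^i+O(\sqrt T)$ for every player. Hence $T\hat u\le V_T\le T\hat u+O(\sqrt T)$.*

*Proof.* By (18), the increments $b_t-b_{t-1}$ are bounded and have a nonpositive inner product with $b^+_{t-1}$. Therefore
$$\|b_t^+\|^2\le\|b^+_{t-1}+b_t-b_{t-1}\|^2\le\|b^+_{t-1}\|^2+O(1).$$
Along every path, $C^i$ is thus at most $Tw^i+O(\sqrt T)$ plus the sum of the terms $y^i_\lambda(\omega_t)$. Each $\lambda$ is fixed before $\omega_t$ is seen, so backward induction shows that this sum has nonpositive nested risk. The lower bound is (14), where now $h=0$. □

**Remark 11 (Computing the Limit).** We have $w\in W$ exactly when $\langle x,\varphi(\lambda,\cdot)\rangle\le\langle\lambda,w\rangle$ for every group $J$, every vertex $x$ of $\mathcal M^J$, and every $\lambda\in\Lambda$ supported in $J$. By the minimax theorem, this says that for each pair $(J,x)$ some one-stage dispatch has $\langle x,c^i\rangle\le w^i$ for all $i\in J$. So $\hat u$ and $w$ are found from a convex program whose size does not depend on $T$.

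### 5.2 The Size of the Gap

We now measure the gap $\Gamma_T:=V_T-Tu(\mathbf 1)\ge0$ between the two models, under a further assumption.

**(A3)** The models are asymptotically equivalent, that is, $\hat u=u(\mathbf 1)$. Each $\varphi(\cdot,\omega)$ is twice continuously differentiable near $\mathbf 1$. The function $\langle x,\varphi(\mathbf 1,\cdot)\rangle$ has a unique maximizer $x^*$ on $\mathcal M^*$, and $x^*>0$.

Let $f(\lambda):=\langle x^*,\varphi(\lambda,\cdot)\rangle$. Since $\mathcal M^*$ is a polytope, $u=f$ near $\mathbf 1$. The minimizer in (12) is therefore $w=\nabla f(\mathbf 1)$.

For $\lambda$ near $\mathbf 1$, the gradient $c_\lambda(\omega):=\nabla\varphi(\lambda,\omega)$ is the cost vector of any optimal dispatch, and $\langle\lambda,c_\lambda\rangle=\varphi(\lambda,\cdot)$. We write $\bar c:=c_{\mathbf 1}$, so that $w^i=\langle x^*,\bar c^i\rangle$. Leaving the risk of the efficient dispatch unshared costs, per stage,
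$$\beta:=\sum_i\rho^i(\bar c^i)-u(\mathbf 1)\ge0.$$

Let $H:=-\nabla^2f(\mathbf 1)$, $|e|_H^2:=\langle e,He\rangle$ and $\Lambda_0:=\{e\in\mathbb R^n:\sum_ie^i=0\}$. When $H$ is positive definite on $\Lambda_0$, put $|\xi|_*^2:=\max_{e\in\Lambda_0}\{2\langle e,\xi\rangle-|e|_H^2\}$ and
$$\sigma^2:=\begin{cases}\min\ \ \mathbb E_{x^*}|\xi|_*^2\\ \text{s.t.}\quad\xi^i=\bar c^i-w^i-y^i,\quad\rho^i(y^i)\le0,\quad i=0,\dots,N,\\ \qquad\ \sum_iy^i=\varphi(\mathbf 1,\cdot)-u(\mathbf 1).\end{cases}\tag{19}$$
This is the squared distance from the actual costs to the optimal ways of sharing the total risk.

Problem (19) is feasible. Indeed, $\{y:\rho^i(y)\le0\}$ is the polar of $\operatorname{cone}\mathcal M^i$, and these cones are polyhedral, so
$$\sum_i\{y:\rho^i(y)\le0\}=\{Y:\rho^*(Y)\le0\}.\tag{20}$$
As a convex quadratic program bounded below, (19) has a solution.

**Theorem 12 (Size of the Gap).** *Consider a market without storage, with fixed investment and polyhedral risk sets, satisfying (A3).*

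1. *If $\beta=0$, then $\Gamma_T=0$ for all $T$.*
2. *If $\beta>0$ and $f$ is linear near $\mathbf 1$, then $\Gamma_T$ lies between two positive multiples of $\sqrt T$ for large $T$.*
3. *If $H$ is positive definite on $\Lambda_0$ and $\mathcal K=\{\mathbf 1\}$, then*
$$\lim_{T\to\infty}\frac{\Gamma_T}{\log T}=\frac{\sigma^2}2,$$
*and $\sigma>0$ if and only if $\beta>0$.*

*Proof.* Repeating the efficient dispatch gives $\Gamma_T\le\beta T$, which proves item 1. In item 3, feasible points of (19) have $\xi(\omega)\in\Lambda_0$, where $|\cdot|_*$ is a norm. So $\sigma=0$ means that $\rho^i(\bar c^i)\le w^i$ for all $i$, which is equivalent to $\beta=0$.

Write $F(\lambda):=\langle\lambda,w\rangle-u(\lambda)$. We use the notation of (8) with $L=1$, and set $e:=\lambda_+-\lambda\in\Lambda_0$.

*Step 1: laws for the lower bounds.* Let $d^i\in\mathbb R^\Omega$ be feasible directions for $\mathcal M^i$ at $x^*$. Put
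$$\bar d:=\frac1n\sum_id^i,\qquad\bar e^i:=\frac{d^i-\bar d}{x^*},\qquad\gamma:=\sum_i\langle d^i,\bar c^i\rangle,$$
and suppose $\gamma>0$. Fix a small $r>0$ and numbers $\alpha_t\in[0,r^2]$. At stage $t$, use the laws $x^i=x^*+\alpha_td^i$ if $\|\lambda_{t-1}-\mathbf 1\|\le r$. Otherwise use $x^i=x^*$, which freezes the weights from then on.

In the first case $e=\alpha_t(\bar e+O(r))$, so the weights never leave the ball of radius $2r$ around $\mathbf 1$. Taylor's formula gives
$$\mathbb E_{\bar x}\varphi(\lambda_+,\cdot)=\sum_i\lambda^i\langle x^i,c^i_\lambda\rangle+O(\alpha_t^2)=f(\lambda)+\alpha_t(\gamma+O(r)).$$
In the second case this expectation equals $f(\lambda)$. By Chebyshev's inequality, the probability that the weights are ever frozen is $p=O(r^{-2}\sum_t\alpha_t^2)$. Since $f=u$ on the ball, (17) yields
$$\Gamma_T\ge(1-p)(\gamma-O(r))\sum_t\alpha_t-\sum_t\bar{\mathbb E}F(\lambda_{t-1}).\tag{21}$$

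For item 2, take $d^i=\tilde x^i-x^*$, where $\tilde x^i$ attains $\rho^i(\bar c^i)$. Then $\gamma=\beta$, and $F=0$ on the ball. Take $\alpha_t=\theta/\sqrt T$, with $\theta>0$ so small that $p\le1/2$. Then (21) gives the lower bound, and Proposition 10 gives the upper bound.

*Step 2: the lower bound in item 3.* We may assume $\sigma>0$. Let $(y,\xi)$ solve (19), and let $\tilde e(\omega)\in\Lambda_0$ attain the maximum defining $|\xi(\omega)|_*^2$. It depends linearly on $\xi(\omega)$, it is the gradient of $\frac12|\cdot|_*^2$ there, and
$$\langle\tilde e,\xi\rangle=|\tilde e|_H^2=|\xi|_*^2.$$
The numbers $\langle x^*,y^i\rangle$ are nonpositive and add up to zero, so they all vanish. Hence $\xi$ and $\tilde e$ have mean zero under $x^*$.

The optimality conditions of (19) provide $\nu\in\mathbb R^\Omega$ such that
$$k^i:=x^*\tilde e^i+\nu\in\operatorname{cone}\mathcal M^i,\qquad\langle k^i,y^i\rangle=0.$$
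All the $k^i$ have the same mass $\theta:=\sum_\omega\nu(\omega)$. Thus $d^i:=k^i-\theta x^*$ is a feasible direction for $\mathcal M^i$ at $x^*$. It has mass zero and is orthogonal to $y^i$. For these directions $\bar e=\tilde e$. Since $\sum_i\xi^i=0$,
$$\gamma=\sum_i\langle d^i,\xi^i\rangle=\sum_i\langle d^i-\bar d,\xi^i\rangle=\sigma^2=\mathbb E_{x^*}|\bar e|_H^2 .$$

Choose $\alpha_t=1/(T-t)$ if $T-t\ge m_0$, and $\alpha_t=0$ otherwise, where $m_0\ge r^{-2}$. Given $\eta>0$, for small $r$ we have $F\le\frac{1+\eta}2|\cdot-\mathbf 1|_H^2$ on the ball. By orthogonality of the increments,
$$\sum_t\bar{\mathbb E}F(\lambda_{t-1})\le\frac{1+\eta}2\sum_t(T-t)\,\bar{\mathbb E}|\lambda_t-\lambda_{t-1}|_H^2\le\frac{1+\eta}2(\sigma^2+O(r))\sum_t\alpha_t .$$
Also $\sum_t\alpha_t\sim\log T$ and $p=O(1/(m_0r^2))$. In (21), let successively $T\to\infty$, $m_0\to\infty$, $r\to0$ and $\eta\to0$. We obtain $\liminf\Gamma_T/\log T\ge\sigma^2/2$.

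*Step 3: a logarithmic upper bound.* Fix $\eta\in(0,1)$. Let $\chi_r(s):=s^2/2$ for $s\le r$ and $\chi_r(s):=rs-r^2/2$ for $s\ge r$. Consider the convex function
$$G(\lambda):=(1-\eta)\chi_r(|\lambda-\mathbf 1|_H)+\mu|\lambda-\mathbf 1|_H^2.$$
In some neighborhood of $\mathbf 1$ in $\Lambda$ we have $F\ge\frac12(1-\frac\eta2)|\cdot-\mathbf 1|^2_H$. Outside it, $F$ is bounded away from zero, because it is lower semicontinuous and $\mathcal K=\{\mathbf 1\}$. Hence $G\le F$ on $\Lambda$ for sufficiently small $r,\mu>0$, which we now fix.

At a node, put
$$a:=\mathbb E_{\bar x}\varphi(\lambda_+,\cdot)-\langle\lambda,w\rangle+G(\lambda),\qquad b:=\mathbb E_{\bar x}G(\lambda_+)-G(\lambda).$$
Apply Lemma 9 to $\varphi(\lambda,\cdot)-\langle\lambda,w\rangle+G(\lambda)$. Together with (8) and the Lipschitz continuity of $\varphi$, it gives the first inequality below. The second follows from convexity and $\mathbb E_{\bar x}e=0$:
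$$a\le K_1\mathbb E_{\bar x}|e|_H,\qquad b\ge\mu\,\mathbb E_{\bar x}|e|_H^2.\tag{22}$$
Consequently, for $m\ge1$,
$$a-mb\le a-\tfrac m2b\le\frac{K_1^2}{2\mu m}.\tag{23}$$

Take laws attaining (17), and let $a_t,b_t$ be the values of $a,b$ at the node of stage $t-1$. Since $\sum_t\bar{\mathbb E}G(\lambda_{t-1})=\sum_t(T-t)\bar{\mathbb E}b_t$, we have
$$\Gamma_T=\sum_{t=1}^T\bar{\mathbb E}\,[a_t-(T-t)b_t].\tag{24}$$
The term $t=T$ is bounded. From (23) and $\Gamma_T\ge0$,
$$\tfrac12\sum_t\bar{\mathbb E}G(\lambda_{t-1})=\sum_t\bar{\mathbb E}\,\big[a_t-\tfrac{T-t}2b_t\big]-\Gamma_T=O(\log T).$$
The sequence $\bar{\mathbb E}G(\lambda_t)$ is nondecreasing. Markov's inequality then gives, for each $\delta>0$,
$$\bar Q(\|\lambda_{t-1}-\mathbf 1\|>\delta)\le\frac{K_\delta\log T}{T-t},\qquad t<T.\tag{25}$$

*Step 4: the constant.* We claim that, uniformly over $x^i\in\mathcal M^i$,
$$\limsup_{m\to\infty,\ \lambda\to\mathbf 1}m(a-mb)\le\frac{\sigma^2}{2(1-\eta)}.\tag{26}$$
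It suffices to consider sequences along which $a>mb$. By (22), $\mathbb E_{\bar x}|e|_H\to0$. By (8), every cluster point $x$ of $\bar x$ lies in $\mathcal M^*$. Since $a>0$, it satisfies $\langle x,\varphi(\mathbf 1,\cdot)\rangle\ge u(\mathbf 1)$, and so $x=x^*$. As $x^*>0$, it follows that $e(\omega)\to0$ for each $\omega$. Eventually $\lambda$ and $\lambda_+$ lie where $G$ is quadratic, and then
$$b\ge\tfrac{1-\eta}2\,\mathbb E_{\bar x}|e|^2_H .$$

Let $(y,\xi)$ solve (19). By (20), the polyhedral system
$$\rho^i(\hat y^i)\le0,\qquad\sum_i\hat y^i=\varphi(\lambda,\cdot)-u(\lambda)$$
is consistent. By Hoffman's bound, it has solutions $\hat y$ that tend to $y$ as $\lambda\to\mathbf 1$. Put
$$\xi^i_\lambda:=c^i_\lambda-\langle x^*,c^i_\lambda\rangle-\hat y^i/\lambda^i .$$
Then $\xi_\lambda\to\xi$ and $\langle\lambda,\xi_\lambda(\omega)\rangle=0$ for all $\omega$.

Concavity gives $\varphi(\lambda_+,\omega)\le\langle\lambda_+,c_\lambda(\omega)\rangle$. Using this, $G\le F$, and $\langle x^i,\hat y^i\rangle\le0$, we get
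$$a\le\sum_i\lambda^i\langle x^i,c^i_\lambda\rangle-u(\lambda)\le\sum_i\lambda^i\langle x^i,\xi^i_\lambda\rangle=\mathbb E_{\bar x}\langle\lambda_+,\xi_\lambda\rangle=\mathbb E_{\bar x}\langle e,\xi_\lambda\rangle .$$
Therefore
$$m(a-mb)\le\mathbb E_{\bar x}\Big[\langle me,\xi_\lambda\rangle-\tfrac{1-\eta}2|me|_H^2\Big]\le\frac{\mathbb E_{\bar x}|\xi_\lambda|_*^2}{2(1-\eta)},$$
and (26) follows.

Choose $\delta$ and $m_0$ so that $m(a-mb)\le\frac{\sigma^2}{2(1-\eta)}+\eta$ whenever $m\ge m_0$ and $\|\lambda-\mathbf 1\|\le\delta$. By (23) and (25), the remaining nodes contribute to (24) at most
$$O(1)+O\Big(\sum_{m=1}^{T}\frac1m\min\Big\{1,\frac{\log T}m\Big\}\Big)=O(\log\log T).$$
Thus $\limsup\Gamma_T/\log T\le\frac{\sigma^2}{2(1-\eta)}+\eta$. Letting $\eta\to0$ completes the proof. □

Item 2 covers linear costs with a strict merit order. In item 3 the dispatch can be adjusted at a cost of second order, which explains the much smaller gap.

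In both cases memory is essential when $\beta>0$. A plan in which $q_t$ depends only on $(t,\omega_t)$ costs at least $TV_1$. If $V_1=u(\mathbf 1)$, an optimal one-stage dispatch would attain $\varphi(\mathbf 1,\omega)$ for every $\omega$, because $x^*>0$, and this would force $\beta=0$. So plans without memory lose an amount linear in $T$.

### 5.3 The Gap with Risk-Neutral Consumers

**Corollary 13 (Total Risk Premium).** *In the setting of this section, let player 0 be risk neutral, and let each producer use (3) with $\kappa_i>0$. Suppose each $\varphi(\cdot,\omega)$ is twice continuously differentiable near $\mathbf 1$. Suppose also that the Hessian $\hat H$ of $-\mathbb E_P\varphi$ at $\mathbf 1$, with respect to the producers' weights, is positive definite. If $\Sigma$ is the covariance matrix of $(\bar c^1,\dots,\bar c^N)$ under $P$, then*
$$\Gamma_T=\big(\tfrac12\operatorname{tr}(\hat H^{-1}\Sigma)+o(1)\big)\log T .$$

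*Proof.* Here $x^*=P$, and $u=f$ is concave by (16), so (A3) holds. Homogeneity gives $H\mathbf 1=0$. The map $e\mapsto\hat e:=(e^i-e^0)_{i\ge1}$ is a bijection from $\Lambda_0$ to $\mathbb R^N$, and $|e|_H^2=\langle\hat e,\hat H\hat e\rangle$. Hence $H$ is positive definite on $\Lambda_0$, and concavity gives $\mathcal K=\{\mathbf 1\}$.

For $\xi\in\Lambda_0$, the same change of variables gives $|\xi|_*^2=\langle\hat\xi,\hat H^{-1}\hat\xi\rangle$, where $\hat\xi:=(\xi^i)_{i\ge1}$. In (19) we have $\rho^i(y^i)\le0=\langle P,y^i\rangle$. For a producer, $P$ is interior to $\mathcal M^i$ relative to $\Delta(\Omega)$, so $y^i=0$. Thus $\hat\xi$ is the centered vector of producers' costs, and $\sigma^2=\operatorname{tr}(\hat H^{-1}\Sigma)$. □

The leading term does not depend on the parameters $\kappa_i>0$ and $\varepsilon_i$. To first order, slightly risk-averse producers generate the same premium as very risk-averse ones.

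**Example 14 (One Thermal Plant).** Let one producer have capacity 3 and cost $q^2/2$. Let $PC=2$, and let $D$ equal 1 or 3 with equal probabilities. The efficient outputs are 1 and 2, with costs $1/2$ and 2, so $\Sigma=9/16$. For $\lambda^0=1$ and $\lambda^1$ near 1, the two values of $\varphi$ are $\lambda^1/2-2$ and $-2/\lambda^1$, so $\hat H=2$. With the risk measures of Corollary 13, the cost of the game over the whole horizon exceeds the risk-neutral cost by $(\frac9{64}+o(1))\log T$.

## Concluding Remarks

In two stages, risk aversion separates the cost-minimization game from profit maximization [16]. Over a long horizon, and under the assumptions of Section 2, the cost per stage that separates the game from the model with complete risk trading is the difference between the minima of $I+\hat u$ and $I+u(\cdot,\mathbf 1)$. We do not claim any equivalence with the risk-averse model of [8], in which profit is hedged but risk is not traded.

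Several questions remain open. With storage we prove convergence but no rate. The concentration of the weights in Theorem 5 is stated under the risk-adjusted law $\bar Q$. It carries over to $P$ when some player is risk neutral, since then $P\le n\bar Q$, but we have not determined the dispatch under $P$ in general. Finally, it would be useful to treat noise that is seasonal, Markovian, or continuously distributed.
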